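# Fourier-series Wasserstein GANs Reach Zero Loss with the Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Fourier-series Wasserstein GAN (WGAN-FS) of Asokan and Seelamantula (2023), the discriminator solves a truncated Poisson equation, and training reduces to a nonconvex problem for the $N$ generated samples. With truncation order $M$ in dimension $n$, zero loss requires $N\gtrsim M^n$. We prove that this order also suffices for global training. Fix a continuous positive data density and a small $\varepsilon>0$, and let $M$ be large and $N\ge CM^n$. From *every* configuration, the loss can be multiplied by at most $1-c/M^2$ while no sample moves farther than $2\varepsilon/M$. Noise injection followed by projected gradient descent finds such a move, and the resulting algorithm converges to *exactly zero* loss at a rate polynomial in $M$. The perturbation is necessary: in high dimension, strict spurious local minima exist for arbitrarily large $N$, even for almost uniform data. On the sphere, the theorem shows that local search from any starting point produces spherical designs of optimal size, which strengthens the existence theorem of Bondarenko, Radchenko and Viazovska. On the torus, it yields a polynomial-time GAN estimator with the minimax Wasserstein rate.

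**Keywords:** Generative adversarial networks, Poisson equation, Fourier-series discriminator, nonconvex optimization, spherical designs.

## 1 Introduction

A generative adversarial network (GAN) fits a generator by letting a discriminator expose its errors (Goodfellow et al., 2014; Arjovsky et al., 2017). Asokan and Seelamantula (2023) observed that a gradient-norm penalty turns the Euler-Lagrange condition of the Wasserstein discriminator into Poisson's equation. They solved this equation with a truncated Fourier series, so that only the generator needs training.

Their analysis of the generator takes place over all densities, where the loss is convex. Training, however, moves finitely many samples, and the loss is nonconvex in their positions. We ask whether training can fool the Fourier-series discriminator completely, from any initialization, and how many samples this takes.

**Kernel and Coulomb GANs:** The untruncated loss is the Coulomb discrepancy (Unterthiner et al., 2018). Its gradient flow on densities converges globally under boundedness assumptions (Boufadène and Vialard, 2023; Chizat et al., 2026), and Lee and Ghosal (2026) obtain particle approximations that are uniform in time. For other kernels, Arbel et al. (2019) and Chen et al. (2026) study particle descent with noise injection. With finitely many particles, these results give approximate matching. Exact landscape results are available in relaxed settings, such as very wide generators (No et al., 2021) or particles with free weights (Logarajah et al., 2026). Kernel discriminators can also create bad local minima (Becker et al., 2022).

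**On GANs and Cubature:** A configuration has zero loss precisely when it is an equal-weight cubature rule of degree $M$ for the data. For uniform data on the sphere, it is a spherical $M$-design. Bondarenko et al. (2013) proved the Korevaar-Meyers conjecture that designs with $O(M^n)$ points exist. Dai and Feng (2019) treated doubling weights, and Gariboldi and Gigante (2021) treated compact manifolds. These are topological existence proofs that start from well-distributed points.

In practice, designs are computed by minimizing a band-limited energy (Womersley, 2018). Sloan and Womersley (2009) showed that a stationary point of their energy on $\mathbb S^2$ is a design *if* its covering radius is small. We know of no earlier guarantee of exactness, at the optimal order of $N$ and for $n\ge2$, for descent from an arbitrary configuration.

### 1.1 Our Contributions

We work with the WGAN-FS loss itself, with its sharp truncation and no added regularizer.

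First, we show that no number of samples removes all spurious local minima (Theorem 1). Our main result, Theorem 2, shows that once $N\ge CM^n$, none of them survives a perturbation by an arbitrarily small, fixed fraction of the shortest wavelength. It is a contraction inequality valid at every configuration. It has no error term in $N$, and therefore leads to exact matching.

Section 5 gives the consequences for spherical designs and density estimation. Throughout, the samples are the trainable parameters, and the constants depend on the dimension.

Three ideas come from earlier work:

- Diffusion is used as a competitor for the Coulomb discrepancy by Boufadène and Vialard (2023).
- Pushing points along the gradient of a test polynomial is the device of Bondarenko et al. (2013).
- Controlling all derivatives of a polynomial at once follows Kovrijkine (2001).

The new ingredient is a sampling inequality for arbitrary configurations, including those with holes and clusters (Lemma 2). Its defect has the same size as the amount by which diffusion lowers the Poisson loss.

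## 2 Mathematical Preliminaries

Let $\mathcal X$ be the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, $n\ge1$, or the sphere $\mathbb S^n$, $n\ge2$, with geodesic distance $d$ and normalized volume. Fix $K\ge1$ and $0<\varepsilon\le\varepsilon_0(n)$, where $\varepsilon_0(n)$ is small, and put
$$r=\varepsilon/M.$$
The constants $C,c>0$ depend only on $n,K,\varepsilon$ and may change from line to line.

**Polynomials:** On the torus, $\mathcal P_M$ consists of the real trigonometric polynomials with frequencies in $[M]^n=\{-M,\dots,M\}^n$. On the sphere, it consists of the polynomials of degree at most $M$. In both cases $\dim\mathcal P_M\asymp M^n$, and the nonzero eigenvalues of $-\Delta$ on $\mathcal P_M$ lie in $[c,CM^2]$.

For a signed measure $\sigma$, write $\langle f,\sigma\rangle=\int f\,\mathrm d\sigma$, and let $P\sigma$ be its orthogonal projection onto $\mathcal P_M$. The reproducing kernel of $\mathcal P_M$ equals $\dim\mathcal P_M$ on the diagonal, so
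$$\|f\|_\infty\le CM^{n/2}\|f\|_2,\qquad \|f\|_2\le CM^{n/2}\|f\|_1\qquad(f\in\mathcal P_M).\tag{1}$$

**A majorant for the derivatives:** Let $\partial_1,\dots,\partial_k$ be the coordinate derivatives on the torus, or the rotation fields $x_a\partial_{x_b}-x_b\partial_{x_a}$, $a<b$, on the sphere. They have length at most one, are skew-adjoint, commute with $\Delta$, and preserve $\mathcal P_M$. Moreover, $|\nabla f|^2=\sum_j(\partial_jf)^2$ and $\Delta=\sum_j\partial_j^2$. Bernstein's inequality along their circular orbits gives $\|\partial_jf\|_p\le2\pi M\|f\|_p$ for $f\in\mathcal P_M$ and $1\le p\le\infty$.

For $u\in\mathcal P_M$, define
$$U_q=\sum_{j_1,\dots,j_q}|\partial_{j_1}\cdots\partial_{j_q}u|,\qquad H=\sum_{q\ge2}\Theta^{2-q}U_q,\qquad \Theta=4\pi kM.$$
The series converges uniformly, and
$$\|H\|_1\le2\|U_2\|_1,\qquad \|H\|_2\le C\|\Delta u\|_2,\qquad H(y)\le e^{\Theta d(x,y)}H(x).\tag{2}$$
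The first two bounds follow from Bernstein's inequality and $\sum_{i,j}\|\partial_i\partial_ju\|_2^2=\|\Delta u\|_2^2$. The third follows from $|\nabla U_q|\le U_{q+1}$. A nonnegative function satisfying the third bound is called *tempered*.

Every unit-speed geodesic is an orbit of some $\sum_ja_j\partial_j$ with $|a_j|\le1$. Along it, the $q$-th derivatives of $u$ and $\partial_ju$ are therefore bounded by $U_q$ and $U_{q+1}$, respectively. On the sphere, each $\partial_j$ is a commutator of two others, so also $|\nabla u|\le CU_2$. In both geometries it follows that
$$\big|\nabla_v^2\,u(\exp_yv)\big|\le CH(y)\qquad(|v|\le r).\tag{3}$$

**Ball averages:** Let $A_\rho f(x)$ be the mean of $f$ over $B(x,\rho)$, and put $A=A_r$. These operators are self-adjoint contractions, commute with the $\partial_j$, and act by a scalar on each Fourier mode or spherical harmonic. They act on measures by duality.

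By the divergence theorem, the mean of $f$ over $\partial B(x,\rho)$ has $\rho$-derivative $\frac{|B_\rho|}{|\partial B_\rho|}A_\rho\Delta f(x)$. Hence
$$Af-f=\int_0^r\omega(\rho)\,A_\rho\Delta f\,\mathrm d\rho,\qquad \omega\ge0,\qquad\int_0^r\omega\asymp r^2.\tag{4}$$
Consider a mode in $\mathcal P_M$ with eigenvalue $\lambda$, on which $A_\rho$ acts by $a_\rho$. Equation (4), applied at each radius $\rho\le r$, gives $a_\rho\ge1/2$ if $\varepsilon_0(n)$ is small. Substituting this back into (4) gives
$$\tfrac12\le a_r\le1-c\lambda r^2.\tag{5}$$

## 3 WGAN-FS with Finitely Many Samples

### 3.1 The Generator Loss

Let $p_d$ be the data density. For $X=(x_1,\dots,x_N)\in\mathcal X^N$, put $\mu=\frac1N\sum_i\delta_{x_i}$ and $\sigma=\mu-p_d$. The discriminator minimizes $\langle D,\sigma\rangle+\lambda_d\int(|\nabla D|^2-1)$ over $D\in\mathcal P_M$. The Euler-Lagrange condition gives $D^*=-u/(2\lambda_d)$ up to a constant, where
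$$-\Delta u=P\sigma,\qquad\int u=0.$$
We write
$$\mathcal L(X)=\mathcal E(\sigma)=\tfrac12\|\nabla u\|_2^2,\qquad\text{so that}\qquad \nabla_{x_i}\mathcal L=\tfrac1N\nabla u(x_i).$$
The generator loss is $\mathcal L/\lambda_d$ for a fixed multiplier, and $\sqrt{2\mathcal L}$ for the optimal one. It therefore suffices to study $\mathcal L$. On the torus,
$$\mathcal L(X)=\frac1{8\pi^2}\sum_{m\in[M]^n\setminus\{0\}}\frac{|\hat\mu(m)-\hat p_d(m)|^2}{|m|^2}.$$

**Assumption 1 (Data density).** *We have $1/K\le p_d\le K$, and $\|p_d-p_0\|_\infty\le\delta$ for some $\Lambda$-Lipschitz function $p_0$.*

A continuous positive density satisfies this for every $\delta>0$, with $K$ independent of $\delta$.

Zero loss requires $N\ge\dim\mathcal P_{\lfloor M/2\rfloor}\ge cM^n$. Otherwise, some nonzero $f\in\mathcal P_{\lfloor M/2\rfloor}$ vanishes at every sample, and $\langle f^2,\sigma\rangle<0$. This is the classical lower bound for cubature.

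### 3.2 Spurious Local Minima

**Theorem 1. *Spurious minima at arbitrary overparameterization:*** *Let $\mathcal X=\mathbb T^n$, $n\ge32$ and $M\ge10$. Every $C^\infty$-neighborhood of the uniform density contains a density $p_d$ with the following property. For every multiple $N$ of $(M+1)^n$, the loss $\mathcal L$ has a local minimizer with positive-definite Hessian and positive value.*

The proof is given in Appendix A. Thus, plain gradient descent can fail on an open set of initializations, however large $N$ is. A positive result for all regular data must allow moves of nonzero size.

## 4 Global Convergence of WGAN-FS

### 4.1 The Training Procedure and the Main Result

Let $\delta\le1/4$ be the constant in Assumption 1, and put
$$s=\sqrt\delta\,r,\qquad h=\delta r.$$
Partition $\mathcal X$ into cells of diameter at most $h$ and volume at least $ch^n$. The Voronoi cells of a maximal $h/2$-separated set will do. A cell $Q$ is *crowded* if the number $N_Q$ of samples in it is at least $\delta Nh^n$.

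A *shake* of $X$ is a configuration $Y$ with the following properties:

- $d(x_i,y_i)\le r$ for all $i$, and $y_i=x_i$ outside the crowded cells.
- For every crowded cell $Q$,
$$W_1\Big(\frac1{N_Q}\sum_{x_i\in Q}\delta_{y_i},\ \frac1{N_Q}\sum_{x_i\in Q}\mathrm{Unif}\,B(x_i,r)\Big)\le h.\tag{6}$$

After a shake, we descend on $\mathcal B(Y)=\prod_i\overline B(y_i,s)$. Write $X'\in\mathcal B(Y)$ as $x_i'=\exp_{y_i}v_i$ with $|v_i|\le s$, and put $g_i=N\nabla_{v_i}\mathcal L(X')$. The usual first-order optimality gap is
$$\operatorname{gap}(X')=\frac1N\sum_i\big(g_i\cdot v_i+s|g_i|\big)\ge0.$$
It vanishes exactly at the stationary points of $\mathcal L$ on $\mathcal B(Y)$.

> **Algorithm 1: One round of training.**
>
> **Shake:** In each crowded cell, draw the $y_i$ independently and uniformly from $B(x_i,r)$, and redraw that cell until (6) holds. Leave the other samples in place.
>
> **Descend:** Run projected gradient descent on $\mathcal B(Y)$ until the gap is below a given tolerance. Return $X'$.

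**Theorem 2. *Global contraction at the optimal number of samples:*** *There are $\delta,c_*,C_*>0$, depending only on $n,K,\varepsilon$, and a threshold $M_0$, depending also on $\Lambda$, with the following property. Suppose that Assumption 1 holds, $M\ge M_0$, and*
$$N\ge C_*M^n.$$
*Then every $X\in\mathcal X^N$ has a shake. For every shake $Y$ and every $X'\in\mathcal B(Y)$,*
$$\mathcal L(X')\le\big(1-c_*M^{-2}\big)\,\mathcal L(X)+\operatorname{gap}(X').\tag{7}$$
*If moreover $\mathcal L(X)\le c_*M^{-n-2}$, then*
$$\operatorname{gap}(X')\ge c_*M^{-1-n/2}\sqrt{\mathcal L(X')}.\tag{8}$$
*When $\Lambda=0$, one may take $M_0=1$.*

The descent step needs only a stationary point. Any such point contracts the loss by (7), and once the loss is small, any such point has zero loss by (8).

**Corollary 1. *Landscape and training time:*** *Under the hypotheses of Theorem 2:*

*(a) If $\mathcal L(X)$ cannot be lowered by moving each sample at most $2\varepsilon/M$, then $\mathcal L(X)=0$.*

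*(b) From any initialization, $O(M^2\log(M+1))$ rounds of Algorithm 1 suffice to converge to a configuration of zero loss. Loss at most $\eta\in(0,1/2)$ is reached in $CM^C\log(1/\eta)$ gradient steps in total.*

*Proof.* For (a), take a shake $Y$ and a minimizer $X'$ of $\mathcal L$ on $\mathcal B(Y)$. Its gap is zero, and $d(x_i,x_i')\le2r$. So (7) gives $\mathcal L(X)\le(1-c_*M^{-2})\mathcal L(X)$. Part (b) is proved in Appendix C.2. □

### 4.2 Sampling Inequalities for Arbitrary Configurations

Classical sampling inequalities assume that the points are well distributed. The next result makes no such assumption, and charges a defect proportional to the residual $\|P\sigma\|_2$ instead. We first state its local form.

**Lemma 1. *Propagation from a small ball:*** *For $R\ge1$ and $\eta>0$, there is a constant $C_{R,\eta}$ such that, for all $u\in\mathcal P_M$ and $x\in\mathcal X$,*
$$\sup_{B(x,R/M)}\big(U_2+M|\nabla u|\big)\le C_{R,\eta}\,M\,A|\nabla u|(x)+\eta H(x).$$

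**Lemma 2. *Sampling with a defect:*** *Let $\mu$ be any probability measure, $1/K\le p_d\le K$, and $u\in\mathcal P_M$. Put $b=\|P(\mu-p_d)\|_2$ and $I=\int A|\nabla u|\,\mathrm d\mu$. Then*
$$\|H\|_1+\int H\,\mathrm d\mu\le C\big(MI+b\|\Delta u\|_2\big),\tag{9}$$
$$\|\nabla u\|_1\le C\big(I+b\|\nabla u\|_2+M^{-1}b\|\Delta u\|_2\big).\tag{10}$$

For the rest of Section 4, $\mu,\sigma$ belong to $X$, and $\mu',\sigma',u'$ belong to $X'$. The majorant $H$ is that of $u'$, and
$$b=\|P\sigma\|_2,\qquad b'=\|P\sigma'\|_2=\|\Delta u'\|_2,\qquad I=\int A|\nabla u'|\,\mathrm d\mu.$$
The following estimate is needed only when $\Lambda>0$.

**Lemma 3. *Control of large scales:*** *For every $\theta>0$, there is $C_\theta$ such that, if $M\ge C_\theta$ and $W_1(\mu,\mu')\le2r$, then*
$$\|\nabla u'\|_1\le C_\theta I+\theta\,(b^2+b'^2).$$

The three lemmas are proved in Appendix B.

### 4.3 Proof of the Contraction

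We compare one round with the ideal diffusion step $\sigma\mapsto A\sigma$.

**Lemma 4. *Error of one round:*** *For every shake $Y$ of $X$ and every $X'\in\mathcal B(Y)$,*
$$\langle u',\sigma'-A\sigma\rangle\le\operatorname{gap}(X')-\frac s2I+C\delta\,(rI+r^2bb')+C\Lambda r^2\|\nabla u'\|_1.\tag{11}$$
*The constant $C$ does not depend on $\delta$.*

*Proof.* By (2), $H$ is comparable to $H(x_i)$ on $B(x_i,4r)$. Put $\psi=u'-s|\nabla u'|$.

*The descent.* The vector $g_i$ is the gradient of $v\mapsto u'(\exp_{y_i}v)$ at $v_i$. By (3),
$$u'(x_i')\le u'(y_i)+g_i\cdot v_i+Cs^2H(x_i),\qquad |g_i|\ge|\nabla u'(y_i)|-CsH(x_i).$$
Averaging over $i$ and using $s^2=\delta r^2$ gives
$$\int u'\,\mathrm d\mu'\le\operatorname{gap}(X')+\frac1N\sum_i\psi(y_i)+C\delta r^2\int H\,\mathrm d\mu.\tag{12}$$

*Crowded cells.* Both measures in (6) are supported in a geodesically convex ball of radius $2r$ centered in $Q$. For each $x_i\in Q$, the Lipschitz constant of $\psi$ on this ball is at most $A|\nabla u'|(x_i)+CrH(x_i)$. Therefore
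$$\sum_{x_i\in Q}\psi(y_i)\le\sum_{x_i\in Q}\Big(A\psi(x_i)+hA|\nabla u'|(x_i)+ChrH(x_i)\Big).$$

*Other cells.* Here $y_i=x_i$. Apply (4) to $u'$, and use the Lipschitz bound $CH(x_i)$ for $|\nabla u'|$. This gives $\psi(x_i)\le A\psi(x_i)+Cr^2H(x_i)$. Such a cell has $\mu$-mass at most $\delta h^n$ and volume at least $ch^n$. So the integral of $H$ against $\mu$ over all these cells is at most $C\delta\|H\|_1$.

Insert both estimates into (12). Since $h\le s/2$ and $hr=\delta r^2$,
$$\int u'\,\mathrm d\mu'-\int Au'\,\mathrm d\mu\le\operatorname{gap}(X')-\frac s2I+C\delta r^2\Big(\|H\|_1+\int H\,\mathrm d\mu\Big).\tag{13}$$

*The data.* Use (4), write $p_d=p_0+(p_d-p_0)$, and integrate by parts once in the $p_0$ term. This yields
$$\int(Au'-u')\,p_d\le C\Lambda r^2\|\nabla u'\|_1+C\delta r^2\|H\|_1.\tag{14}$$
The left sides of (13) and (14) add up to $\langle u',\sigma'-A\sigma\rangle$. Now apply (9) and $Mr\le1$. □

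*Proof of Theorem 2.* Appendix C.1 shows that shakes exist once $C_*$ is large in terms of $\delta$.

*Proof of (7).* Since $\mathcal E$ is quadratic,
$$\mathcal E(\sigma')=\mathcal E(A\sigma)-\mathcal E(\sigma'-A\sigma)+\langle u',\sigma'-A\sigma\rangle.$$
A mode with eigenvalue $\lambda$ has weight $1/(2\lambda)$ in $\mathcal E$. So (5) gives
$$\mathcal E(A\sigma)\le\mathcal E(\sigma)-cr^2b^2.$$
We also have $\mathcal E(\sigma'-A\sigma)\ge cr^2\|P(\sigma'-A\sigma)\|_2^2$ and $b'\le b+\|P(\sigma'-A\sigma)\|_2$. Hence, for some $c_0>0$ independent of $\delta$,
$$\mathcal L(X')\le\mathcal L(X)-c_0r^2(b^2+b'^2)+\langle u',\sigma'-A\sigma\rangle.\tag{15}$$

Let $C$ be the constant in (11). Choose $\delta$ so that $C\sqrt\delta\le1/16$ and $C\delta\le c_0/4$. If $\Lambda>0$, choose $\theta$ with $C\Lambda\theta\le c_0/4$, and then $M_0\ge C_\theta$ so large that $C\Lambda C_\theta r\le\sqrt\delta/8$. Lemmas 3 and 4 give
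$$\langle u',\sigma'-A\sigma\rangle\le\operatorname{gap}(X')+\frac{c_0}2r^2(b^2+b'^2).$$
Substituting into (15) and using $b^2\ge c\mathcal L(X)$ proves (7).

*Proof of (8).* Suppose that $\mathcal L(X)\le c_*M^{-n-2}$. Then $b\le C\sqrt{c_*}\,M^{-n/2}$, and (1) gives
$$bb'\le C\sqrt{c_*}\,\|H\|_1,\qquad b\|\nabla u'\|_2\le C\sqrt{c_*}\,\|\nabla u'\|_1.$$
For small $c_*$, the defects in (9) and (10) can be absorbed, leaving
$$bb'\le MI,\qquad\|\nabla u'\|_1\le CI,\qquad\|\nabla u'\|_2\le CM^{n/2}I.$$
With our choice of $\delta$, and after enlarging $M_0$ if $\Lambda>0$, inequality (11) becomes
$$\langle u',\sigma'-A\sigma\rangle\le\operatorname{gap}(X')-\frac s4I.$$
On the other hand, $\langle u',\sigma'\rangle\ge0$, and
$$\langle u',A\sigma\rangle\le\|\nabla u'\|_2\sqrt{2\mathcal L(X)}\le C\sqrt{c_*}\,\frac IM\le\frac s8I$$
when $c_*$ is small in terms of $\delta$. Thus
$$\operatorname{gap}(X')\ge\frac s8I\ge c\sqrt\delta\,M^{-1-n/2}\|\nabla u'\|_2.$$
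This is (8), after decreasing $c_*$ if necessary. □

The Poisson weights $1/\lambda$ are essential to this argument. They make the gain in (15) an $L^2$ quantity, which dominates the defect $\delta r^2bb'$ in (11) with $\delta$ independent of $M$. This is why the bound on $N$ has no logarithm.

## 5 Applications

From here on, $\delta$ is fixed as in Theorem 2.

### 5.1 Spherical Designs

Taking $\mathcal X=\mathbb S^n$, $p_d=1$ and $\Lambda=0$ gives the following.

**Corollary 2. *Optimal designs by local search:*** *For $n\ge2$ and $\varepsilon>0$, there is $C_*$ such that the following holds for all $M\ge1$ and $N\ge C_*M^n$. Every configuration that minimizes $\mathcal L$ against displacements of size at most $\varepsilon/M$ is a spherical $M$-design. Algorithm 1 converges to such a design from every initial configuration.*

Applied to a global minimizer of $\mathcal L$, this recovers the theorem of Bondarenko et al. (2013) without degree theory or equal-area partitions.

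### 5.2 Learning from Data

Let $\mathcal X=\mathbb T^n$, $n\ge3$, and let $p_d\ge1/K$ lie in a fixed ball of the Hölder space $C^\alpha$, $\alpha>0$. In this subsection, constants may depend on that ball. We observe $S$ independent data points, with empirical Fourier coefficients $\bar p(m)$, and take $M\asymp S^{1/(2\alpha+n)}$.

Choose an even $\varphi\in C_c^\infty((-1,1)^n)$ with nonnegative Fourier transform and $\varphi(0)=1$. Choose also an even smooth $\chi$, equal to one near the origin and supported in $\{\varphi>0\}$. By Poisson summation, the coefficients $\varphi(m/M)$ define a probability density $\kappa$.

The generator picks one of the $x_i$ uniformly and adds noise from $\kappa$, so that $p_g=\mu*\kappa$. We train $X$ against the target $\tilde p$ with Fourier coefficients $(\chi/\varphi)(m/M)\,\bar p(m)$.

**Corollary 3. *Minimax estimation:*** *Take $N=\lceil C_*M^n\rceil$. With probability at least $1-CM^ne^{-cM^{2\alpha}}$, Corollary 1 applies to $\tilde p$. From any initialization, the limiting generator satisfies*
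$$\mathbb E\,W_2(p_g,p_d)\le CS^{-(\alpha+1)/(2\alpha+n)},$$
*with an arbitrary output on the exceptional event.*

This is the minimax rate (Niles-Weed and Berthet, 2022). In contrast to analyses such as Liang (2021), global optimization is a conclusion here.

*Proof.* We may assume that $S$ is large. The target $\tilde p$ is a kernel estimator with bandwidth $1/M$ and a Schwartz kernel of integral one, so its bias tends to zero uniformly.

Its random part belongs to $\mathcal P_M$, and its supremum is at most twice its maximum on a grid of $CM^n$ points. At each grid point it is an average of $S$ independent terms with size and variance $O(M^n)$. Bernstein's concentration inequality bounds it by any fixed positive constant, outside an event of probability $CM^ne^{-cS/M^n}$. Hence $\tilde p$ satisfies Assumption 1 with constants independent of $S$.

At zero loss, $p_g$ has Fourier coefficients $\chi(m/M)\bar p(m)$. The function with these coefficients has mean squared $\dot H^{-1}$ error at most
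$$CM^{-2\alpha-2}+\frac CS\sum_{m\in[M]^n\setminus\{0\}}|m|^{-2}\le CM^{-2\alpha-2}.$$
Finally, $W_2(p_g,p_d)\le2\sqrt K\,\|p_g-p_d\|_{\dot H^{-1}}$ whenever $p_d\ge1/K$ (Peyre, 2018). The exceptional event contributes a negligible amount. □

Stopping at loss $M^{-2\alpha-2}$ changes $p_g$ by $O(M^{-\alpha-1})$ in $\dot H^{-1}$. The same rate is therefore attained in a number of gradient steps polynomial in $S$.

## 6 Conclusion and Discussion

For WGAN-FS, the number of samples needed for zero loss to exist and the number needed for local search to find it have the same order. Spurious minima persist far beyond this threshold, but each can be escaped within a small fraction of a wavelength.

The theorem does not remove the curse of dimensionality. We have not optimized $C_*$, and $M_0$ comes from a compactness argument when the data are nonuniform.

**Future Scope:** Theorem 1 leaves open whether spurious local minima occur for nearly uniform data in low dimension, or for exactly uniform data. It also remains to treat sparse random frequency sets, and generators whose parameters cannot move the samples independently.

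## Appendix A. Construction of Spurious Minima

We first show that the values, gradients and Hessians of a polynomial in $\mathcal P_M$ can be prescribed at $(M+1)^n$ generic points. The degeneration used here is in the spirit of Draisma (2008).

An $\ell^1$-ball of radius four contains at most $(2n+1)^4$ integer points. For $n\ge32$ and $M\ge10$,
$$\Big(\frac{2M-1}{M+1}\Big)^n\ge\Big(\frac{19}{11}\Big)^n\ge(2n+1)^4.$$
Greedy selection therefore gives $(M+1)^n$ points $c_a\in[M-1]^n$ at mutual $\ell^1$-distance at least five.

Let $\mathcal S=\{0\}\cup\{\pm e_i\}\cup\{e_i+e_j:i<j\}$. This set has $\binom{n+2}2$ elements, and a quadratic polynomial is determined by its values on it. If $m\in c_a+\mathcal S$ and $a'\ne a$, then
$$|m-c_a|^2\le2<3\le\|m-c_{a'}\|_1\le|m-c_{a'}|^2.\tag{16}$$
In particular, the sets $c_a+\mathcal S$ are disjoint subsets of $[M]^n$.

For $z_a\in(\mathbb C\setminus\{0\})^n$, form the square matrix with entries $m^\gamma z_a^m$. Its rows are indexed by $(a,\gamma)$ with $|\gamma|\le2$, and its columns by $m\in\bigcup_a(c_a+\mathcal S)$.

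Take $z_a=T^{2c_a}$ coordinatewise, so that $z_a^m=T^{|c_a|^2+|m|^2-|m-c_a|^2}$. Divide the rows of $a$ by $T^{|c_a|^2}$, and each column by the largest remaining power of $T$. By (16), the matrix tends to a block-diagonal one as $T\to\infty$. Its blocks $(m^\gamma)_{|\gamma|\le2,\,m\in c_a+\mathcal S}$ are invertible.

The determinant is therefore a nonzero Laurent polynomial in the $z_a$. It is nonzero at $z_a=e^{2\pi\mathrm i\xi_a}$ for a dense set of configurations $(\xi_a)$ in $\mathbb T^n$.

Choose such a configuration close to the grid $(M+1)^{-1}\mathbb Z^n/\mathbb Z^n$, and let $\mu$ be its empirical measure. The projection of the grid measure is $1$, so $P\mu$ is as close to $1$ in $C^\infty$ as we wish. By interpolating and taking real parts, we obtain a mean-zero $\phi\in\mathcal P_M$ with $\nabla\phi(\xi_a)=0$ and $\nabla^2\phi(\xi_a)=\mathrm{Id}$ for every $a$.

Put $p_d=P\mu+\tau\Delta\phi$ with $\tau>0$ small, and place equally many samples at each $\xi_a$. Then $u=\tau\phi$, so the configuration is stationary and has positive loss. Its second variation is
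$$\frac1N\sum_iv_i^{\mathsf T}\nabla^2u(x_i)v_i+2\mathcal E\Big(\frac1N\sum_iv_i\cdot\nabla\delta_{x_i}\Big)\ge\frac\tau N\sum_i|v_i|^2.$$
This proves Theorem 1. □

## Appendix B. Proofs of the Sampling Inequalities

### B.1 Propagation from a Small Ball

In this proof, constants may depend on $R$. Fix $j$, put $f(v)=\partial_ju(\exp_x(v/M))$, and let $T_q$ be its Taylor polynomial of degree $q-1$ at zero. Taylor's formula along geodesics, together with $U_{q+1}\le\Theta^{q-1}H$ and (2), gives
$$\sup_{|v|\le R+1}|f-T_q|\le\frac{C^q}{q!}\,\frac{H(x)}M.$$

Every polynomial $T$ of degree less than $q$ satisfies
$$\sup_{|v|\le R+1}|T|\le C^q\int_{|v|\le\varepsilon}|T|\,\mathrm dv.$$
To see this, expand $T$ in Legendre polynomials on a cube inside the smaller ball. Also, $\int_{|v|\le\varepsilon}|f|\le CA|\nabla u|(x)$. Summing over $j$, we obtain
$$\sup_{B(x,(R+1)/M)}M|\nabla u|\le C^qMA|\nabla u|(x)+\frac{C^q}{q!}H(x).\tag{17}$$

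For $0<\tau\le1$, Taylor's formula along an orbit of $\partial_i$, over time $\tau/M$, gives
$$\sup_{B(x,R/M)}U_2\le\frac C\tau\sup_{B(x,(R+1)/M)}M|\nabla u|+C\tau H(x).$$
Choose $\tau$ small, and then $q$ large in (17). This proves Lemma 1. □

### B.2 Sampling with a Defect

We use a Jackson kernel $J(x,y)\ge0$. It is symmetric, has integral one, belongs to $\mathcal P_M$ in each variable, and satisfies
$$J(x,y)\le CM^n(1+Md(x,y))^{-n-1}.$$
Explicitly, put $l=\lfloor M/n\rfloor+1$ and $F(t)=(\sin(lt/2)/\sin(t/2))^{2n}$. Then normalize $F(d(x,y))$ on the sphere, or $\prod_jF(2\pi(x_j-y_j))$ on the torus.

For $f\in L^2$, we have $Jf\in\mathcal P_M$ and $\|Jf\|_2\le\|f\|_2$. Hence, for $f\ge0$,
$$K^{-1}\|f\|_1-b\|f\|_2\le\int Jf\,\mathrm d\mu\le K\|f\|_1+b\|f\|_2.\tag{18}$$
At least half of the mass of $J(x,\cdot)$ lies within $C/M$ of $x$. So a tempered function $w$ satisfies $w\le CJw$, and
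$$\int w\,\mathrm d\mu\le C\big(\|w\|_1+b\|w\|_2\big).\tag{19}$$

Let $\Omega$ be the operator with kernel $M^n(1+Md(x,y))^{-n-1/2}$. It is bounded on $L^1$ and $L^2$ uniformly in $M$, and $\Omega f$ is tempered for $f\ge0$. Splitting $J$ at distance $R/M$ gives
$$Jf(x)\le\sup_{B(x,R/M)}f+CR^{-1/2}\,\Omega f(x).$$
Integrate against $\mu$, using (18) on the left and (19) for $\Omega f$. Fix $R$ so large that the term $CR^{-1/2}\|f\|_1$ can be absorbed. Then every continuous $f\ge0$ satisfies
$$\|f\|_1\le C\int\sup_{B(x,R/M)}f\,\mathrm d\mu(x)+Cb\|f\|_2.\tag{20}$$

Take $f=U_2$. By Lemma 1 and (2),
$$\|H\|_1\le CC_{R,\eta}MI+C\eta\int H\,\mathrm d\mu+Cb\|\Delta u\|_2.$$
By (19) and (2), $\int H\,\mathrm d\mu\le C(\|H\|_1+b\|\Delta u\|_2)$. Choosing $\eta$ small proves (9).

Taking $f=|\nabla u|$ in (20) and using Lemma 1 gives
$$\|\nabla u\|_1\le CI+\frac CM\int H\,\mathrm d\mu+Cb\|\nabla u\|_2.$$
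With (9), this proves (10) and Lemma 2. □

### B.3 Control of Large Scales

Suppose that Lemma 3 fails for some $\theta$. Then there is a sequence of instances, indexed by $j$, with $M\ge j$ and
$$\|\nabla u'\|_1>jI+\theta(b^2+b'^2).\tag{21}$$
Since $\|\nabla u'\|_1\le Cb'$, both $b$ and $b'$ are bounded, and $I\to0$.

For $f\ge0$ we have $Af\le C\Omega f$. So (19) and duality give $\|A\mu\|_2\le C(1+b)$. After passing to a subsequence:

- $A\mu\rightharpoonup\varrho$ and $p_d\rightharpoonup p$ weakly in $L^2$, where $\varrho$ and $p$ are probability densities;
- $u'\to u_\infty$ weakly in $W^{2,2}$ and strongly in $W^{1,2}$.

As $W_1(A\mu,\mu')\le3r\to0$, testing against fixed polynomials gives $-\Delta u_\infty=\varrho-p$. Moreover,
$$\int|\nabla u_\infty|\,\varrho=\lim I=0.$$
The derivatives of a Sobolev function vanish almost everywhere on its zero set. Hence $\Delta u_\infty=0$, and so $\varrho=p$, almost everywhere on $\{\varrho>0\}$. Thus $\varrho\le p$, and equality of masses gives $\varrho=p$.

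It follows that $\nabla u_\infty=0$, and (21) forces $b\to0$.

By compactness of the embedding $W^{1,2}\subset L^2$, for every $\gamma>0$ there is $C_\gamma$ with $\|\nabla u'\|_2\le\gamma b'+C_\gamma\|\nabla u'\|_1$. Insert this into (10). Since $b\to0$, for large $j$ we obtain
$$\|\nabla u'\|_1\le2CI+2C(\gamma+M^{-1})\,bb'.$$
For small $\gamma$ and large $j$, this contradicts (21) and proves Lemma 3. □

## Appendix C. Analysis of the Algorithm

### C.1 Existence and Sampling of Shakes

Fix a crowded cell $Q$, and draw its $y_i$ as in Algorithm 1. Both measures in (6) are supported in a ball of radius $2r$. Divide this ball into $T\le C\delta^{-n}$ pieces of diameter at most $h/2$, and let $\zeta$ be the $\ell^1$-distance between the two resulting histograms.

Matching mass within each piece first bounds the left side of (6) by $h/2+2r\zeta$. So (6) holds whenever $\zeta\le\delta/4$, and this can serve as the acceptance test.

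Independence and the Cauchy-Schwarz inequality give $\mathbb E\zeta\le\sqrt{T/N_Q}$. Since $N_Q\ge C_*\delta^{n+1}\varepsilon^n$, a large $C_*$ ensures $\mathbb E\zeta\le\delta/8$. Each draw then succeeds with probability at least $1/2$. □

### C.2 Number of Gradient Steps

By (1), $\|P\sigma\|_2\le CM^{n/2}$ at every configuration. Hence $\mathcal L\le CM^n$ and $\|U_2\|_\infty\le CM^n$.

Use the norm $\|v\|^2=\frac1N\sum_i|v_i|^2$ on $\mathcal B(Y)$. The second variation of $\mathcal L$ has two terms, as in Appendix A. The first is at most $CM^n\|v\|^2$ in absolute value, by the bound on $U_2$. So is the second, because $\|\nabla f\|_\infty\le CM^{n/2}\|\nabla f\|_2$ on $\mathcal P_M$. Thus the gradient is $\ell$-Lipschitz with $\ell=CM^n$.

A projected gradient step of size $1/\ell$ minimizes the corresponding quadratic upper bound on $\mathcal B(Y)$. Compare it with the point $v+\tau(\bar v-v)$, where $\bar v_i=-sg_i/|g_i|$, or $\bar v_i=v_i$ if $g_i=0$. The step lowers the loss by at least
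$$\max_{0\le\tau\le1}\big(\tau\operatorname{gap}-2\ell s^2\tau^2\big)\ge\frac12\min\Big\{\operatorname{gap},\ \frac{\operatorname{gap}^2}{4\ell s^2}\Big\}.\tag{22}$$

While $\mathcal L(X)>c_*M^{-n-2}$, end each round once the gap is at most $\frac12c_*^2M^{-n-4}$. By (22), this takes at most $CM^C$ steps. By (7), the round multiplies the loss by at most $1-c_*/(2M^2)$. After $O(M^2\log(M+1))$ rounds, therefore, $\mathcal L(X)\le c_*M^{-n-2}$.

Shake once more, and continue projected gradient descent with tolerance zero. Inequality (8) holds on all of $\mathcal B(Y)$. With (22) and $\mathcal L\le CM^n$, it shows that each step multiplies the loss by at most $1-cM^{-2n}$. The squared length of a step is at most $2/\ell$ times the decrease in the loss, so the iterates converge. Their limit has zero loss, which proves Corollary 1(b). □
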